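# Sharp comparison of the local rates of two modified Newton's methods for best rank-one approximation to tensors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rank-one approximation; Modified Newton's method; Alternating least squares; Jacobi and Gauss–Seidel methods; Numerical range

**Abstract.** Chang, Sun and Chen proposed a symmetric and an unsymmetric modified Newton's method for best rank-one approximation, both depending on a parameter $\gamma$. We ask whether the unsymmetric method is always the faster one. For fixed $\gamma\in[0,1)$ and unit steplength, we prove a sharp inequality between the two local rates at any nondegenerate local maximizer for a tensor of order $d$. At most two values of $\gamma$, which make a linear system singular at the solution, are excluded. The unsymmetric method is never locally slower if $d\le4$. For $5\le d\le 8$ this holds exactly up to an explicit value of $\gamma$, and for $d\ge9$ it fails for every $\gamma$. The case $\gamma=0$ shows that block Gauss–Seidel is never asymptotically slower than block Jacobi on a Hermitian positive definite matrix with at most eight blocks, and that it can be slower with nine.

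## 1. Introduction

Let $\mathscr A\in\mathbb R^{I_1\times\cdots\times I_d}$, where $d\ge2$ and all $I_l\ge2$, and let $f$ be its multilinear form. Finding a best rank-one approximation to $\mathscr A$ is equivalent to the following problem (see [13]):

$$\max\ f(x_1,\dots,x_d)\qquad\text{s.t.}\quad \|x_1\|=\dots=\|x_d\|=1. \tag{1.1}$$

Write $\omega=(x_1,\dots,x_d)$, $\lambda=f(\omega)$, $b=\nabla f(\omega)$ and $\nabla^2f(\omega)=R+R^T$, with $R$ strictly block upper triangular. Let $U$ be the operator that normalizes each block.

The alternating least squares (ALS) method updates the blocks in turn, while the Jacobi–Gauss–Newton (JGN) method updates them simultaneously. Chang, Sun and Chen [1] mixed each of these with the Newton method of Zhang and Golub [13]. They obtained a symmetric and an unsymmetric modified Newton's method, called SMN and UMN. We consider both with a fixed parameter.

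**Algorithm 1.1** (*SMN and UMN with fixed $\gamma\in[0,1)$*). At the current point $\omega$, solve

$$\begin{aligned}\text{SMN:}\quad&(\lambda I-\gamma R^T-\gamma R)\,\delta\omega=b-\lambda\omega,\\ \text{UMN:}\quad&(\lambda I-R^T-\gamma R)\,\delta\omega=b-\lambda\omega,\end{aligned} \tag{1.2}$$

and replace $\omega$ by $U(\omega+\delta\omega)$.

For $\gamma=0$, SMN is JGN, and UMN agrees with ALS to first order at a solution. In the third-order experiments of [1], ALS needs fewer iterations than JGN, and UMN fewer than SMN. We ask whether this ordering is a theorem: *is the unsymmetric method locally at least as fast as the symmetric one for every tensor, and by what margin?*

The convergence of ALS is analyzed in [2,10,13], and simultaneous updates remain of interest for parallel computation [11,14]. The results closest to our question concern linear systems, because for $\gamma=0$ it asks for a comparison of the Jacobi and Gauss–Seidel spectral radii $\rho_J$ and $\rho_{GS}$ of a positive definite matrix. Stein and Rosenberg [7] proved $\rho_{GS}\le\rho_J$ when the Jacobi matrix is nonnegative and $\rho_J<1$. Young [12] proved $\rho_{GS}=\rho_J^2$ for consistently ordered matrices, which covers two blocks. Neither hypothesis holds for a general tensor of order $d\ge3$.

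For a positive definite $n\times n$ matrix with unit diagonal, Oswald's estimate ([5], see also [6, Theorem 1]) gives

$$\rho_{GS}^2\le1-\frac{\lambda_{\min}}{(1+\frac12\lfloor\log_2 2n\rfloor\lambda_{\max})^2}.$$

Examples of Oswald [5] and of Sun and Ye [8] show that cyclic updates can be much slower than simultaneous gradient steps when $n$ is large. These results describe orders of growth. They do not decide which method is faster for a given small number of blocks.

Let $\rho_S$ and $\rho_U$ be the local rates of SMN and UMN at a nondegenerate local maximizer, as defined in Section 2. We prove that

$$\rho_U^{-2}-1\ \ge\ c_d(\gamma)\,(\rho_S^{-2}-1), \tag{1.3}$$

where $0^{-2}=\infty$, with the best possible constant for every $d$ and $\gamma$. To define it, put for $2/d\le h\le1$

$$p_j=\min\{h,\ \max(0,\,1-(j-1)h)\},\qquad \kappa_d(h)=\sum_{j=1}^{d-1}p_j\cot\frac{\pi j}{d}. \tag{1.4}$$

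Then

$$c_d(\gamma)=\frac{2}{1+\kappa_d(h_\gamma)^2},\qquad h_\gamma=\begin{cases}\dfrac{2(1-\gamma)}{d(1-2\gamma)},&\gamma<\dfrac{d-2}{2(d-1)},\\[2mm] 1,&\text{otherwise.}\end{cases} \tag{1.5}$$

For third-order tensors the constant decreases from $27/14$ at $\gamma=0$ to $3/2$ at $\gamma=1/4$, and stays there. Moreover $c_d(0)>1$ exactly when $d\le8$. This gives a comparison of Stein–Rosenberg type for positive definite matrices with up to eight blocks, without any condition on signs or sparsity. To our knowledge, it is new already in that setting.

Section 2 reduces the question to matrices. Section 3 proves (1.3), and Section 4 shows that it is sharp. Section 5 compares the four methods, and Section 6 concludes.

## 2. The iterative matrices

We call a complex matrix $V$ *admissible* if it is strictly block upper triangular with $d$ diagonal blocks and $C=V+V^*\prec I$. For such $V$ and $\gamma\in[0,1)$, define

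$$\bar G_\gamma=(1-\gamma)(I-\gamma C)^{-1}C,\qquad \widehat G_\gamma=(1-\gamma)(I-V^*-\gamma V)^{-1}V, \tag{2.1}$$

and let $\rho_S=\rho(\bar G_\gamma)$ and $\rho_U=\rho(\widehat G_\gamma)$ be their spectral radii. The inverses exist, since the Hermitian parts $I-\gamma C$ and $I-\frac{1+\gamma}2C$ are positive definite.

### 2.1. Two Jacobians

Let $\omega^*$ be a stationary point of (1.1), so that $b=\lambda\omega^*$. For $l<m$ we have $R_{lm}x_m=\lambda x_l$ and $R_{lm}^Tx_l=\lambda x_m$. Hence $R$ and $R^T$ preserve both the tangent space $\mathcal T=\prod_l x_l^\perp$ and its orthogonal complement.

The point is a *nondegenerate local maximizer* if $R+R^T-\lambda I$ is negative definite on $\mathcal T$. In that case $\lambda>0$, and $V=\lambda^{-1}R|_{\mathcal T}$ is admissible.

We call $\gamma$ *regular* if $(d-1)\gamma\ne1$ and $(1+\gamma)^d\ne2^d\gamma$. The function $(1+\gamma)^d-2^d\gamma$ is strictly convex and vanishes at $1$, so at most two values in $[0,1)$ are excluded. For $d=3$ they are $1/2$ and $\sqrt5-2$.

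**Lemma 2.1.** *At a nondegenerate local maximizer and for regular $\gamma$, the Jacobians of SMN and UMN on $\mathcal T$ are $\bar G_\gamma$ and $\widehat G_\gamma$. Those of JGN and ALS are $\bar G_0$ and $\widehat G_0$.*

**Proof.** On $\mathcal T^\perp$, in the basis given by the $x_l$, every entry of $R/\lambda$ above the diagonal is $1$. After division by $\lambda$, the two matrices in (1.2) therefore have determinants

$$(1+\gamma)^{d-1}(1-(d-1)\gamma)\qquad\text{and}\qquad\frac{(1+\gamma)^d-2^d\gamma}{1-\gamma}$$

on this space. So both matrices are invertible near $\omega^*$.

The right side of (1.2) vanishes at $\omega^*$, and its derivative on $\mathcal T$ is $\lambda(C-I)$. The derivative of $U$ is the identity on $\mathcal T$. The Jacobians are thus $I+M^{-1}(C-I)$ with $M=I-\gamma C$ or $M=I-V^T-\gamma V$, which gives (2.1).

JGN is SMN with $\gamma=0$. Linearizing an ALS sweep gives $e^+=V^Te^++Ve$ for the error, that is, $e^+=\widehat G_0e$. □

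Thus $\rho_S$ and $\rho_U$ are the local rates of the two methods for regular $\gamma$. As statements about the matrices (2.1), our results hold for all $\gamma\in[0,1)$.

### 2.2. Tensors with a prescribed matrix

The next lemma shows that restricting to global maximizers would not change the problem.

**Lemma 2.2.** *Every real admissible $V$, with block sizes $n_l$, occurs at the unique best rank-one approximation of a tensor with dimensions $n_l+1$.*

**Proof.** Choose $t\in(0,1)$ with $C\preceq tI$, and factor $I-C/t=W^TW$ with $W=(W_1,\dots,W_d)$. Then $W_l^TW_l=I$, and $W_l^TW_m=-V_{lm}/t$ for $l<m$. For $x_l=(s_l,u_l)\in\mathbb R\times\mathbb R^{n_l}$, put

$$Q_l=\begin{pmatrix}s_l&-(W_lu_l)^T\\ W_lu_l&s_lI\end{pmatrix},\qquad f=t\,e_1^TQ_1\cdots Q_d\,e_1+(1-t)\,s_1\cdots s_d .$$

The form $f$ is multilinear. The matrix $Q_l$ is $s_lI$ plus a skew-symmetric matrix of norm $\|u_l\|$, so $\|Q_l\|=\|x_l\|$. On unit vectors we get $|f|\le1$, with equality exactly when all $|s_l|=1$.

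When all $s_l=1$, expansion gives $f=1+\sum_{l<m}u_l^TV_{lm}u_m+O(\|u\|^3)$. Hence $\lambda=1$ and $R|_{\mathcal T}=V$ at the maximizer $x_l=(1,0)$. □

### 2.3. Eigenvalues

We use the quadratic form argument familiar from the Ostrowski–Reich theorem [4].

**Lemma 2.3.** *Let $V$ be admissible and $\widehat G_\gamma v=zv$, with $z\ne0$ and $\|v\|=1$. Write $2v^*Vv=\theta+ik$ with $\theta,k$ real. Then $\theta^2+k^2>0$ and*

$$|z|^{-2}-1=\frac{4(1-\theta)(1-\gamma\theta)}{(1-\gamma)^2(\theta^2+k^2)}. \tag{2.2}$$

*In particular, $\rho_U<1$.*

**Proof.** Multiplying $(1-\gamma)Vv=z(I-V^*-\gamma V)v$ by $2v^*$ gives

$$(1-\gamma)(\theta+ik)=z\,\big(2-(1+\gamma)\theta+i(1-\gamma)k\big).$$

Since $\theta=v^*Cv<1$, the right side is nonzero. Taking squared moduli gives (2.2), whose right side is positive. □

## 3. Convergence rate analysis

By (2.2), we must locate the numerical range of $V$ from the spectrum of $V+V^*$. We begin with a classical type of interpolation formula for conjugate trigonometric polynomials (compare [9]). Mathias [3] used related cotangent sums for triangular truncation. Here we also exploit the identity diagonal blocks of $I-V-V^*$, which make the sampled values average to one.

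**Lemma 3.1.** *Let $V$ be strictly block upper triangular, let $v=(v_1,\dots,v_d)$ be a unit vector, and write $2v^*Vv=\theta+ik$. Put*

$$v(t)=(e^{ilt}v_l)_{l=1}^d,\qquad a(t)=v(t)^*(I-V-V^*)\,v(t).$$

*For $0<\psi<\pi$ and $t_j=2(\pi j-\psi)/d$,*

$$\frac1d\sum_{j=1}^da(t_j)=1,\qquad k=(1-\theta)\cot\psi+\frac1d\sum_{j=1}^da(t_j)\cot\frac{\pi j-\psi}{d}. \tag{3.1}$$

**Proof.** We have $a(t)=1-2\operatorname{Re}\sum_{n=1}^{d-1}\xi_ne^{int}$, where $\xi_n=\sum_lv_l^*V_{l,l+n}v_{l+n}$ and $2\sum_n\xi_n=\theta+ik$. The numbers $\zeta_j=e^{it_j}$ are the $d$th roots of $e^{-2i\psi}$, so the mean of $\zeta_j^n$ vanishes unless $d$ divides $n$. This gives the first identity. Next,

$$\cot\frac{t_j}2=i\,\frac{\zeta_j+1}{\zeta_j-1}=i\,\frac{1+2\zeta_j+\dots+2\zeta_j^{d-1}+\zeta_j^d}{e^{-2i\psi}-1}.$$

Therefore

$$\frac1d\sum_{j=1}^d\zeta_j^n\cot\frac{t_j}2=\begin{cases}-\cot\psi,&n=0,\\ i-\cot\psi,&1\le n\le d-1.\end{cases} \tag{3.2}$$

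The last term of (3.1) thus equals $-\cot\psi-\operatorname{Re}[(\theta+ik)(i-\cot\psi)]=k-(1-\theta)\cot\psi$. □

The weights (1.4) sum to one, and $p_d=0$. Among probability vectors with entries at most $h$, they uniquely maximize the mean of any strictly decreasing sequence. Hence $\kappa_d(h)$ increases strictly with $h$. Comparison with the uniform vector on $\{1,\dots,d-1\}$ gives $\kappa_d(h)\ge0$.

Denote the weights for $h=2/d$ by $p_j^0$. They equal $2/d$ for $j\le\lfloor d/2\rfloor$, equal $1/d$ for $j=(d+1)/2$ when $d$ is odd, and vanish otherwise. The only possible negative term of $\kappa_d(2/d)$ is outweighed by the preceding term. So

$$\kappa_d(h)\ge\frac2d\sum_{j=1}^m\cot\frac{\pi j}d\qquad(1\le m\le\lfloor d/2\rfloor-1). \tag{3.3}$$

For fixed $m$ the right side increases with $d$, because $x\cot x$ decreases. In particular, $\kappa_d(h)\ge1/2$ for $d\ge4$.

For the next two lemmas, fix $0\le\beta\le1-2/d$ and set

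$$h=\frac2{d(1-\beta)},\qquad\kappa=\kappa_d(h),\qquad y=\begin{cases}1,&\kappa\le1,\\ (1+\kappa^2)/(2\kappa),&\kappa\ge1,\end{cases}$$

$$K(\psi)=\sum_{j=1}^{d-1}p_j\cot\frac{\pi j-\psi}d,\qquad \Delta(\psi)=(1-\beta)\,(K(\psi)-\kappa).$$

Then $y\ge1$, and $\Delta$ increases continuously from $0$ to $\infty$ on $[0,\pi)$.

**Lemma 3.2.** *For $0<\psi<\pi$:*

(a) $\Delta(\psi)\le\tan(\psi/2)$;

(b) *if $d\ge3$, then $2\Delta(\psi)\cot\psi\le(1-\beta^2)\,y$.*

**Proof.** (a) By (1.4), $(1-\beta)p_j\le p_j^0$. Each cotangent in $K$ increases with $\psi$, so it suffices to take $\beta=0$. Define

$$g(\psi)=\frac1d\sum_{j=0}^{\lfloor d/2\rfloor-1}\cot\frac{\pi j+\psi}d-\frac12\cot\frac\psi2 .$$

Subtract the case $n=0$ of (3.2) from $K$, and pair the indices $j$ and $d+1-j$. Since $\csc\psi=\frac12(\cot\frac\psi2+\tan\frac\psi2)$, we obtain

$$K(\psi)-\tan\frac\psi2=K(\psi)+\cot\psi-\csc\psi=g(\psi)+g(\pi-\psi).$$

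The terms of $g$ with $j\ge1$ are convex on $[0,\pi]$, since their arguments lie in $(0,\pi/2]$. Write $\cot x=1/x-\sum_{n\ge1}\alpha_nx^{2n-1}$, where all $\alpha_n>0$. The remaining part of $g$ is $\sum_n\alpha_n(2^{-2n}-d^{-2n})\psi^{2n-1}$, which is also convex there.

Thus $K(\psi)-\tan(\psi/2)$ is convex and symmetric about $\pi/2$. It is therefore at most its value $\kappa$ at $0$.

(b) We may assume $\psi<\pi/2$. Concavity of the sine gives

$$\cot\frac{\pi j-\psi}d-\cot\frac{\pi j}d=\frac{\sin(\psi/d)}{\sin\frac{\pi j}d\,\sin\frac{\pi j-\psi}d}\le\frac{\psi}{1-\psi/\pi}\cdot\frac1d\csc^2\frac{\pi j}d .$$

Also $\psi\cot\psi\le1-\psi^2/3\le1.1\,(1-\psi/\pi)$, where the second inequality holds because $(1.1/\pi)^2<0.4/3$. Hence

$$2\Delta\cot\psi\le2.2\,(1-\beta)B,\qquad B=\frac1d\sum_{j=1}^{d-1}p_j\csc^2\frac{\pi j}d .$$

It remains to show that $2.2B\le(1+\beta)y$. There are three cases.

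*Case $d=3$.* Here $B=4/9$, so $2.2B<1$.

*Case $d\ge4$ and $\beta\le0.41$.* We use $(1-\beta)p_j\le p_j^0$ and $\sum_{j=1}^{d-1}\csc^2(\pi j/d)=(d^2-1)/3$. They bound $(1-\beta)B$ by $\frac13+\frac2{3d^2}$ for even $d$, and by $\frac13+\frac1{d^2}$ for odd $d$. Both bounds are at most $3/8$. So $2.2(1-\beta)B\le0.825\le1-\beta^2$.

*Case $d\ge4$ and $\beta>0.41$.* Now $p_j>0$ only if $j\le\lceil0.3d\rceil\le\lfloor d/2\rfloor$, and then $0\le\cot(\pi j/d)\le d/\pi$. It follows that $\kappa\le d/\pi$ and $B\le1/d+\kappa/\pi$. If $\kappa\le1$, then $B\le\frac14+\frac1\pi<\frac2\pi$. If $\kappa\ge1$, then $B\le\frac1\pi(\kappa^{-1}+\kappa)$. In both situations $B\le2y/\pi$, and $4.4/\pi<1.41<1+\beta$. □

The following enclosure of the numerical range is the main step.

**Lemma 3.3.** *Let $V$ be strictly block upper triangular with $0\preceq I-V-V^*\preceq dh\,I$. For a unit vector $v$, write $2v^*Vv=\theta+ik$ and $D=1+\beta(1-\theta)$. Then $|\theta|\le D$ and*

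$$\theta^2+k^2\le(1+\kappa^2)\,D\left(D+\sqrt{D^2-\theta^2}\right). \tag{3.4}$$

**Proof.** Put $\varepsilon=1-\theta$, so that $0\le\varepsilon\le2/(1-\beta)$. Then

$$D^2-\theta^2=(1+\beta)\,\varepsilon\,(2-(1-\beta)\varepsilon)\ge0 .$$

Let $E=\sqrt{D^2-\theta^2}$. The numbers $a(t_j)/d$ in (3.1) form a probability vector with entries at most $h$, and the cotangents there decrease with $j$. Applying this to $(V,v)$ and to its complex conjugate gives

$$|k|\le\varepsilon\cot\psi+\kappa+\frac{\Delta(\psi)}{1-\beta}\qquad(0<\psi<\pi). \tag{3.5}$$

Define $\sigma\ge1$ by $\sigma^2=9/8$ if $\kappa<1/2$, and by $\sigma^2=y$ otherwise. We claim that

$$\sigma^2-1+2\kappa\sigma\le1+\kappa^2, \tag{3.6}$$

$$\Delta^2+2\Delta\cot\psi\le\sigma^2(1-\beta^2)+2\kappa\beta\Delta\qquad(0<\psi<\pi). \tag{3.7}$$

Consider (3.6). If $\kappa<1/2$, then $2\kappa\sigma-\kappa^2\le\sigma-\frac14<\frac78$, as required. If $1/2\le\kappa\le1$, it reads $2\kappa\le1+\kappa^2$. If $\kappa\ge1$, then $1+\kappa^2=2\kappa\sigma^2$, and it reads $(\sigma-1)(2\kappa\sigma-\sigma-1)\ge0$.

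Consider (3.7). The polynomial $X^2+2X\cot\psi-1$ has roots $-\cot(\psi/2)$ and $\tan(\psi/2)$. By Lemma 3.2(a), the left side of (3.7) is at most $1$.

- If $\kappa<1/2$, then $d\le3$ and $\beta\le1/3$, so the right side is at least $1$.
- If $\kappa\ge1/2$ and $\Delta\ge\beta$, the right side is at least $(1-\beta^2)+\beta^2=1$.
- If $\kappa\ge1/2$ and $\Delta<\beta$, then $d\ge3$ and $\Delta^2\le2\kappa\beta\Delta$. Adding Lemma 3.2(b) gives (3.7).

Now use (3.7) to eliminate $\cot\psi$ from (3.5):

$$|k|\le\kappa D+\frac{\sigma^2(1-\beta^2)\,\varepsilon}{2\Delta}+\frac{2-(1-\beta)\varepsilon}{2(1-\beta)}\,\Delta .$$

As $\psi$ varies, $\Delta$ takes every positive value. Taking the infimum yields $|k|\le\kappa D+\sigma E$. Since $E\le D$,

$$\theta^2+k^2\le D^2-E^2+(\kappa D+\sigma E)^2\le(1+\kappa^2)D^2+(\sigma^2-1+2\kappa\sigma)DE .$$

By (3.6), this proves (3.4). □

**Theorem 3.1.** *Inequality (1.3) holds for every $d\ge2$, every $\gamma\in[0,1)$ and every admissible $V$. In particular, for regular $\gamma$ it holds for the local rates of SMN and UMN at every nondegenerate local maximizer of (1.1).*

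**Proof.** Put $r=\rho_S$. If $r=0$, then $V=0$. If $r\ge1$, the claim follows from $\rho_U<1$. So let $0<r<1$, and define

$$\mu=\frac r{1-\gamma+\gamma r},\qquad\beta_0=\frac{\gamma r}{1-\gamma}.$$

For real $t$ we have

$$(1-\gamma)\mu=\frac r{1+\beta_0},\qquad1-\gamma\mu t=\frac{1+\beta_0(1-t)}{1+\beta_0}. \tag{3.8}$$

By the definition of $r$, each eigenvalue $t$ of $C/\mu$ satisfies $(1-\gamma)\mu|t|\le r(1-\gamma\mu t)$. By (3.8), this is $|t|\le1+\beta_0(1-t)$. Hence $t\le1$ and $(1-\beta_0)(1-t)\le2$.

Thus $A=I-C/\mu$ is positive semidefinite. Its diagonal blocks are identities, so $\|A^{1/2}v\|\le\sum_l\|v_l\|$ for all $v$, and $A\preceq dI$. Let $\beta=\min\{\beta_0,1-2/d\}$ and $h=2/(d(1-\beta))$. Then $0\preceq A\preceq dh\,I$, so Lemma 3.3 applies to $V/\mu$. Moreover $h\le h_\gamma$, since $h\le1$ and $\beta\le\gamma/(1-\gamma)$.

Let $z\ne0$ be an eigenvalue of $\widehat G_\gamma$ with unit eigenvector $v$. Write

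$$2v^*(V/\mu)v=\theta+ik,\qquad D_0=1+\beta_0(1-\theta),\qquad E_0=\sqrt{D_0^2-\theta^2}.$$

The right side of (3.4) increases with $D$ and $\kappa$. Therefore

$$\theta^2+k^2\le\frac2{c_d(\gamma)}\,D_0(D_0+E_0).$$

Substituting in (2.2) and using (3.8), we get

$$|z|^{-2}-1=\frac{4D_0(D_0-r\theta)}{r^2(\theta^2+k^2)}\ \ge\ \frac{c_d(\gamma)}{r^2}\cdot\frac{2(D_0-r\theta)}{D_0+E_0}.$$

The Cauchy–Schwarz inequality gives $2r\theta+(1-r^2)E_0\le(1+r^2)D_0$. This says that the last fraction is at least $1-r^2$, which proves (1.3). □

## 4. Sharpness of the constant

We now build circulant matrices whose eigenvalues are nearly proportional to the weights (1.4).

**Theorem 4.1.** *Let $d\ge2$, $\gamma\in[0,1)$ and $c>c_d(\gamma)$. There are admissible $V\in\mathbb C^{d\times d}$, with $\rho_S<1$ arbitrarily close to $1$, such that*

$$\rho_U^{-2}-1<c\,(\rho_S^{-2}-1). \tag{4.1}$$

*The same values of $\rho_S$ and $\rho_U$ occur at the unique best rank-one approximation of a real $3\times\dots\times3$ tensor of order $d$.*

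**Proof.** Take the weights (1.4) with $h=h_\gamma$, and put $q_j=(1-\eta)p_j+\eta/(d-1)$ for $1\le j\le d-1$. Choose $\eta>0$ so small that

$$k=\sum_{j=1}^{d-1}q_j\cot\frac{\pi j}d\qquad\text{satisfies}\qquad\frac2{1+k^2}<c .$$

All $q_j$ are positive. For $d\ge3$ we also have $q_j<h_\gamma$, because $1/(d-1)<2/d$.

Let $u_j=d^{-1/2}(e^{2\pi ijl/d})_{l=1}^d$ and $A_0=d\sum_{j<d}q_ju_ju_j^*$. This matrix has unit diagonal, so $A_0=I-V_0-V_0^*$ with $V_0$ strictly upper triangular. It is positive semidefinite, and its kernel is spanned by $u=u_d$.

Apply Lemma 3.1 to $(V_0,u)$. Here $\theta=1$ and $a(2\pi j/d)=dq_j$ for $j<d$. Also $a(t_d)=O(\psi^2)$, because $a\ge0$ and $a(2\pi)=0$. Letting $\psi\to0$ gives $2u^*V_0u=1+ik$.

For $s>0$ the matrix $V=V_0/(1+s)$ is admissible. The eigenvalue $1/(1+s)$ of $C$ gives the eigenvalue $(1+s/(1-\gamma))^{-1}$ of $\bar G_\gamma$. We claim that it is dominant for small $s$. For $d=2$ this is immediate, since the other eigenvalue of $C$ is $-1/(1+s)$. For $d\ge3$, the other eigenvalues of $\bar G_\gamma$ tend to

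$$\frac{(1-\gamma)(1-dq_j)}{1-\gamma+\gamma dq_j}.$$

These lie in $(-1,1)$, because $q_j>0$ and $(1-2\gamma)dq_j<2(1-\gamma)$. Hence

$$\rho_S^{-2}-1=\frac{2s}{1-\gamma}+O(s^2). \tag{4.2}$$

A number $z\ne0$ is an eigenvalue of $\widehat G_\gamma$ exactly when $w=(1-\gamma)(z^{-1}-1)$ satisfies

$$\det(A_0+sI-wV_0)=0 .$$

This determinant vanishes at $(s,w)=(0,0)$, and its linear part there is a nonzero multiple of $s-w\,u^*V_0u$. The implicit function theorem gives a root $w=2s/(1+ik)+O(s^2)$. For the corresponding eigenvalue,

$$\rho_U^{-2}-1\le|z|^{-2}-1=\frac2{1+k^2}\cdot\frac{2s}{1-\gamma}+O(s^2).$$

Together with (4.2), this proves (4.1) for small $s$.

Finally, replace each entry of $V$ by the real $2\times2$ matrix of multiplication by that entry. The resulting matrix is admissible. The spectra in (2.1) are joined by their complex conjugates, so the spectral radii do not change. Lemma 2.2 supplies the tensor. □

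## 5. Comparison of the four methods

Table 1 lists rounded values of (1.5). For $\gamma\ge(d-2)/(2d-2)$ the constant equals $2\sin^2(\pi/d)$. The last row gives the solution $\gamma_d$ of $\kappa_d(h_\gamma)=1$ for $5\le d\le8$.

**Table 1.** Sharp constants and thresholds.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $c_d(0)$ | 2 | 27/14 | 8/5 | 1.450 | 54/43 | 1.157 | 1.044 | 0.977 |
| $2\sin^2(\pi/d)$ | 2 | 3/2 | 1 | 0.691 | 1/2 | 0.377 | 0.293 | 0.234 |
| $\gamma_d$ | – | – | – | 0.2738 | 0.1871 | 0.1064 | 0.0411 | – |

**Theorem 5.1.** *Let $\gamma\in[0,1)$ be regular. The inequality $\rho_U\le\rho_S$ holds at every nondegenerate local maximizer of every tensor of order $d$ if and only if*

$$d\le4,\qquad\text{or}\qquad5\le d\le8\ \text{ and }\ \gamma\le\gamma_d .$$

*In all other cases there is a tensor with $\rho_S<\rho_U<1$ at its unique best rank-one approximation.*

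**Proof.** By Theorems 3.1 and 4.1 and Lemma 2.3, the inequality always holds if $\kappa_d(h_\gamma)\le1$, and the stated counterexample exists otherwise.

For $d\le4$ we have $\kappa_d\le\cot(\pi/d)\le1$.

For $d=5,6,7,8$, the values of $\kappa_d(2/d)$ are $0.615\ldots$, $0.769\ldots$, $0.853\ldots$ and $(1+2\sqrt2)/4=0.957\ldots$, while $\kappa_d(1)=\cot(\pi/d)>1$. Continuity and strict monotonicity in $h$ give a unique threshold $\gamma_d$.

For $d\ge9$, (3.3) gives

$$\kappa_d\ge\frac29\left(\cot\frac\pi9+\cot\frac{2\pi}9+\cot\frac\pi3\right)=1.003\ldots>1.\qquad\square$$

The value $\gamma=0$ is always regular. So ALS is locally at least as fast as JGN at all nondegenerate local maximizers exactly when $d\le8$. For linear systems this takes the following form.

**Corollary 5.1.** *Let $A$ be Hermitian positive definite and partitioned into $d\ge2$ blocks of any sizes. Its block Gauss–Seidel and block Jacobi spectral radii satisfy*

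$$\rho_{GS}^{-2}-1\ge c_d(0)\,(\rho_J^{-2}-1),$$

*and the constant is best possible. In particular, $\rho_{GS}\le\rho_J$ if $d\le8$. For each $d\ge9$ there are a complex $d\times d$ example and a real example with $d$ blocks of size two for which $\rho_J<\rho_{GS}$.*

**Proof.** Let $N$ be the block diagonal part of $A$, and write $N^{-1/2}AN^{-1/2}=I-V-V^*$. Then $V$ is admissible, and the Jacobi and Gauss–Seidel matrices are similar to $\bar G_0$ and $\widehat G_0$. Apply Theorems 3.1 and 4.1 with the values of $\kappa_d$ found above. □

The constant can also be read in terms of iterations. For convergent methods, the asymptotic number of SMN steps needed to match one UMN step is $\log\rho_U/\log\rho_S$. By Theorems 3.1 and 4.1, its lower limit over all admissible $V$ as $\rho_S\uparrow1$ is exactly $c_d(\gamma)$. On slowly converging third-order problems, the guaranteed ratio thus tends to $27/14$ for JGN against ALS. It tends to $3/2$ for SMN against UMN at $\gamma=1/4$, the value accepted most often in [1].

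The iteration totals reported in [1] have ratios $2.53$ and $1.67$. Those totals include the early iterations and an adaptive choice of $\gamma$, so they only illustrate the local result.

## 6. Conclusions

We found the sharp constant in the comparison (1.3) between the local rates of the two modified Newton's methods. For fixed regular $\gamma$ and nondegenerate maximizers, the ordering observed in [1] is always valid for tensors of order at most four. It remains valid for small $\gamma$ through order eight, and it can fail for each $\gamma$ from order nine on.

The results do not cover the adaptive choice of $\gamma$, the cost of an iteration, or the behavior far from a solution. They also leave open the smallest order of a *real* positive definite matrix on which point Jacobi is faster than point Gauss–Seidel. Our real examples have identity diagonal blocks, so this order lies between 9 and 18.
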